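# Sharp Concentration of Cumulative Reward under Arbitrary Policies in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sayedana, Caines and Mahajan bound the deviations of the cumulative reward of a stationary policy in a finite Markov decision process (MDP). We determine the sharp bound over all history-dependent policies. With probability at least $1-\delta$, the reward of any policy over $T$ steps is at most $TJ^*+q(\delta)\sqrt T$ plus a logarithmic remainder. Here $q$ is the upper quantile function of a two-piece normal law, determined by the extreme asymptotic variances of the optimal recurrent classes. In every weakly communicating MDP the coefficient $q(\delta)$ is exact, and a dichotomy holds. Either some policy attains the bound up to a logarithm, or the best policy falls short by an amount of exact order $T^{1/6}$. When there are two optimal classes, we compute the coefficient of this third term.

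**Keywords:** concentration of rewards, average reward MDPs, history-dependent policies, value at risk

## 1. Introduction

The optimal average reward of an MDP says little about the reward collected on a single run. Sayedana, Caines and Mahajan (2024) address this question for a stationary policy $\pi$ with average reward $J^\pi$. Their main non-asymptotic theorem states that, with probability at least $1-\delta$,

$$|R_T^\pi-TJ^\pi|\le K^\pi\sqrt{2T\log(2/\delta)}+H^\pi, \tag{1}$$

where $H^\pi$ and $K^\pi$ are the span and the maximum absolute deviation of the differential value function. An agent who learns, or who pursues a reward target, is not stationary. We ask for the best bound that covers such agents. Three lines of work are relevant.

**Markov chains.** A fixed policy induces a Markov chain. For chains there are Hoeffding inequalities (Glynn and Ormoneit, 2002; Fan et al., 2021), Bernstein inequalities with the asymptotic variance (Lemańczyk, 2018), and Gaussian couplings with logarithmic error (Merlevède and Rio, 2015). These results do not allow the kernel to be chosen adaptively.

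**Controlled Markov chains.** Mandl (1971) studies the variance of optimal policies, and Mandl (1974) proves normal limits for policies that approach a stationary one. Variance also enters the regret bounds of Talebi and Maillard (2018) and Zamir et al. (2026). Those bounds concern rates rather than exact quantiles.

**Variance control.** A driftless diffusion is most likely to end above a target if it uses high variance below the target and low variance above it (McNamara, 1983). The resulting two-piece normal law also arises from the central limit theorem of Peng (2019), in feedback coding (Wagner et al., 2020), and in bandits (Chen et al., 2023). Krylov (2020) and Song (2020) give rates in Peng's theorem for regular test functions. In these models the variance can be changed immediately and at no cost.

**Our work.** In an MDP, changing the variance takes time and may cost reward. We show that the two-piece law still governs the tail over all policies, and we quantify the effect of that cost.

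**Comparison.** The two-piece law itself is known, as is the Gaussian leading term for a fixed policy. To our knowledge, the bound over all policies of an MDP, the dichotomy and the $T^{1/6}$ term are new. Our remainder constants depend on the model and are not numerically explicit, so (1) may be smaller at short horizons.

**Proof approach.** We start from the martingale decomposition behind (1) and construct super- and submartingales from the value function of the diffusion problem. We use the perturbed test function method (Evans, 1989) and the structure of the optimality equation studied by Schweitzer and Federgruen (1978). The cube-root width of our switching band goes back to Dixit (1991). Soner and Touzi (2013) develop related expansions for transaction costs.

### 1.1 Contributions

1. We extend (1) to all policies, with an exact leading term and a logarithmic remainder (Theorem 1 and Corollary 2). The logarithm is necessary (Proposition 3).
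2. We show that the bound is attained up to a logarithm when switching is free or the smaller variance is zero (Theorem 4).
3. In every other weakly communicating model, the optimal tail converges at the exact rate $T^{-1/3}$. We find the constant when there are two optimal classes (Theorem 5).

### 1.2 Organization

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. Appendix A lists the standard facts used. Appendices B–D contain the proofs.

### 1.3 Notation

We write $\operatorname{sp}(V)=\max V-\min V$ and $x^\pm=\max(\pm x,0)$. The standard normal density and distribution function are $\phi$ and $\Phi$. Positive constants $c,C$ may change between occurrences. They do not depend on the policy, the initial distribution, $T$ or $\delta$. We put

$$L=\log\frac{T}{\min(\delta,1-\delta)}.$$

## 2. Problem Formulation

### 2.1 System Model

The model $\mathcal M=(P,r)$ has finite state and action spaces and real rewards. We write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. Let $\Pi$ be the set of all randomized, history-dependent policies, and let $\Pi_{\rm SD}$ be the stationary deterministic ones. The initial distribution is arbitrary. The cumulative reward of $\mu\in\Pi$ is $R_T^\mu=\sum_{t<T}r(S_t,A_t)$.

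### 2.2 The Average Reward Setup

**Assumption 1.** There are a number $J^*$ and a function $V^*$ such that

$$J^*+V^*(s)=\max_a\,[r(s,a)+PV^*(s,a)]\quad\text{for all }s. \tag{AROE}$$

This assumption is in force throughout. We do not require $V^*$ to be unique.

A model is *weakly communicating* if it has a closed set of mutually accessible states and all other states are transient under every policy. Such models satisfy Assumption 1.

Define the gaps

$$\Delta_V(s,a)=J^*+V(s)-r(s,a)-PV(s,a),\qquad \mathrm{Gap}_T=\sum_{t<T}\Delta_{V^*}(S_t,A_t).$$

The smallest tail bound valid for all policies is

$$F_T(y)=\sup_{\mu\in\Pi}\mathbb P(R_T^\mu\ge TJ^*+y).$$

## 3. Main Results for the Average Reward Setup

### 3.1 Statistical Definitions

A *class* $\mathcal C$ is the set of pairs $(s,\pi(s))$ with $s$ ranging over a recurrent class of some $\pi\in\Pi_{\rm SD}$. Let $\nu_{\mathcal C}$ be its stationary distribution. The class is *optimal* if $\nu_{\mathcal C}(r)=J^*$. The asymptotic variance of the reward on an optimal class is

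$$\sigma(\mathcal C)^2=\nu_{\mathcal C}(v),\qquad v(s,a)=\operatorname{Var}\big(V^*(S_{t+1})\mid S_t=s,\ A_t=a\big).$$

Let $\sigma_+$ and $\sigma_-$ be the largest and smallest values of $\sigma(\mathcal C)$ over optimal classes. Define

$$G(z)=\begin{cases}\dfrac{2\sigma_+}{\sigma_++\sigma_-}\,\Phi(-z/\sigma_+),&z\ge0,\\[2mm] 1-\dfrac{2\sigma_-}{\sigma_++\sigma_-}\,\Phi(z/\sigma_-),&z<0.\end{cases}$$

The second line is read as $1$ if $\sigma_-=0$. For $\delta\in(0,1)$, let $q(\delta)$ solve $G(q(\delta))=\delta$. If $\sigma_+=0$, put $q(\delta)=0$.

Suppose now that $\mathcal M$ is weakly communicating. Let $\Pi_\pm$ consist of the policies in $\Pi_{\rm SD}$ that have a single recurrent class, which is optimal and has $\sigma(\mathcal C)=\sigma_\pm$. Each such policy has a differential value function $V^\pi$, determined up to a constant by $\Delta_{V^\pi}(s,\pi(s))=0$. The *switching cost* is

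$$d=\min\{\operatorname{sp}(V^{\pi_+}-V^{\pi_-}):\pi_+\in\Pi_+,\ \pi_-\in\Pi_-\}.$$

By Lemma 7(3), both sets are non-empty, and $d=0$ whenever the solution of (AROE) is unique up to a constant. Also, $d=0$ if $\sigma_+=\sigma_-$.

### 3.2 Concentration under Any Policy

**Theorem 1.** There is a constant $C$, depending only on $\mathcal M$, such that for every $\mu\in\Pi$, $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$R_T^\mu\le TJ^*+q(\delta)\sqrt T+CL.$$

The proof is in Appendix C. A two-sided bound must also account for the reward lost through suboptimal actions.

**Corollary 2.** For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for every $\mu\in\Pi$, $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$|R_T^\mu-TJ^*+\mathrm{Gap}_T|\le q(\delta/2)\sqrt T+\epsilon\,\mathrm{Gap}_T+C_\epsilon\log(2T/\delta).$$

*Proof.* Consider the rewards $r+(1-\epsilon)\Delta_{V^*}$ and $-r-(1+\epsilon)\Delta_{V^*}$. They satisfy (AROE) with $(J^*,V^*)$ and $(-J^*,-V^*)$, respectively, and both have gap function $\epsilon\Delta_{V^*}$. The optimal classes and their variances are therefore unchanged. Apply Theorem 1 to each at level $\delta/2$. ∎

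To compare with (1), allow only the action $\pi(s)$ in each state $s$. Then $\mathrm{Gap}_T=0$, $\sigma_+\le K^\pi$, and $q(\delta/2)\le\sigma_+\sqrt{2\log(2/\delta)}$.

**Proposition 3.** There is a communicating model with $\sigma_+=\sigma_-=1$, and hence $q(1/2)=0$, such that $F_T(c\log T)>1/2$ for all large $T$.

The proof is in Appendix C.4. Bolthausen (1982) found a logarithm of the same kind in the martingale central limit theorem.

### 3.3 Attainability of the Bound

The policies in this subsection know the model, the horizon and the target.

**Theorem 4.** Suppose that $\mathcal M$ is weakly communicating, and that $d=0$ or $\sigma_-=0$. For every $T\ge1$ and $\delta\in(0,1)$, some $\mu\in\Pi$ satisfies, with probability at least $\delta$,

$$R_T^\mu\ge TJ^*+q(\delta)\sqrt T-CL.$$

The proof is in Appendix C. For the remaining case, put

$$\psi(x)=\int_0^\infty t^{-2/3}\phi(t+x)\,\mathrm dt,\qquad \Psi(z)=\psi\Big(\frac{z^+}{\sigma_+}+\frac{z^-}{\sigma_-}\Big),$$

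$$g=\frac1{\sigma_-^2}-\frac1{\sigma_+^2},\qquad \Theta(d,g)=\frac{\sigma_+\sigma_-}{\Gamma(2/3)(\sigma_++\sigma_-)^2}\Big(\frac{9d^2g}{2}\Big)^{1/3}.$$

**Theorem 5.** Suppose that $\mathcal M$ is weakly communicating, $d>0$ and $\sigma_->0$. The following statements hold uniformly in $z\in\mathbb R$ as $T\to\infty$.

1. For some $\Theta'>0$,
$$\Theta'\Psi(z)-o(1)\le T^{1/3}\big[G(z)-F_T(z\sqrt T)\big]\le\Theta(d,g)\Psi(z)+o(1).$$
2. If there are exactly two optimal classes, then
$$F_T(z\sqrt T)=G(z)-\Theta(d,g)\Psi(z)\,T^{-1/3}+o(T^{-1/3}).$$

The proof is in Appendix D. Inverting Part 2 at a fixed $\delta$, with $q=q(\delta)$, shows that the largest reward level reachable with probability $\delta$ is

$$TJ^*+q\sqrt T-\frac{\Theta(d,g)\Psi(q)}{|G'(q)|}\,T^{1/6}+o(T^{1/6}).$$

**Example.** The state consists of a machine $j\in\{+,-\}$ and a fair sign $\zeta$, redrawn at each step. The reward is $1/2+\sigma_j\zeta$, where $\sigma_+>\sigma_->0$. The agent may change machines for a fee of $d/2>0$. This model has two optimal classes and switching cost $d$, so Part 2 applies.

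When $\sigma_+>\sigma_->0$, Theorems 1, 4 and 5 give $F_T(0)\to\sigma_+/(\sigma_++\sigma_-)>1/2$. Thus no centered Gaussian tail bounds all policies.

### 3.4 Implication for Learning

Theorem 1 at level $1-\delta$ limits every high-probability regret guarantee on each individual model.

**Corollary 6.** Let $0<\delta<\sigma_-/(\sigma_++\sigma_-)$. For every learning policy $\mu$, with probability at least $\delta$,

$$TJ^*-R_T^\mu\ge\sigma_-\sqrt T\,\Phi^{-1}\Big(1-\delta\,\frac{\sigma_++\sigma_-}{2\sigma_-}\Big)-C\log(T/\delta).$$

## 4. Conclusion

In a weakly communicating MDP, two variances determine the sharp $\sqrt T$ term in the concentration of reward over all policies. When they are positive, one span determines whether the next term is at most logarithmic or of order $T^{1/6}$. We have not determined the coefficient of $T^{1/6}$ for three or more optimal classes.

## References

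- Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10.
- Chen, Z., Epstein, L. G., and Zhang, G. (2023). A central limit theorem, loss aversion and multi-armed bandits. *J. Econ. Theory* 209.
- Dixit, A. (1991). Analytical approximations in models of hysteresis. *Rev. Econ. Stud.* 58.
- Evans, L. C. (1989). The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh A* 111.
- Fan, J., Jiang, B., and Sun, Q. (2021). Hoeffding's inequality for general Markov chains and its applications to statistical learning. *JMLR* 22.
- Glynn, P. W., and Ormoneit, D. (2002). Hoeffding's inequality for uniformly ergodic Markov chains. *Statist. Probab. Lett.* 56.
- Goldman, A. J., and Tucker, A. W. (1956). Theory of linear programming. In *Linear Inequalities and Related Systems*.
- Krylov, N. V. (2020). On Shige Peng's central limit theorem. *Stochastic Process. Appl.* 130.
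- Lemańczyk, M. (2018). General Bernstein-like inequality for additive functionals of Markov chains. arXiv:1811.09870.
- Mandl, P. (1971). On the variance in controlled Markov chains. *Kybernetika* 7.
- Mandl, P. (1974). Estimation and control in Markov chains. *Adv. Appl. Probab.* 6.
- McNamara, J. M. (1983). Optimal control of the diffusion coefficient of a simple diffusion process. *Math. Oper. Res.* 8.
- Merlevède, F., and Rio, E. (2015). Strong approximation for additive functionals of geometrically ergodic Markov chains. *Electron. J. Probab.* 20.
- Nagaev, S. V. (1965). Some limit theorems for large deviations. *Theory Probab. Appl.* 10.
- Peng, S. (2019). *Nonlinear Expectations and Stochastic Calculus under Uncertainty*. Springer.
- Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.
- Sayedana, B., Caines, P. E., and Mahajan, A. (2024). Concentration of cumulative reward in Markov decision processes. arXiv:2411.18551.
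- Schweitzer, P. J., and Federgruen, A. (1978). The functional equations of undiscounted Markov renewal programming. *Math. Oper. Res.* 3.
- Soner, H. M., and Touzi, N. (2013). Homogenization and asymptotics for small transaction costs. *SIAM J. Control Optim.* 51.
- Song, Y. (2020). Normal approximation by Stein's method under sublinear expectations. *Stochastic Process. Appl.* 130.
- Talebi, M. S., and Maillard, O.-A. (2018). Variance-aware regret bounds for undiscounted reinforcement learning in MDPs. *ALT*.
- Wagner, A. B., Shende, N. V., and Altuğ, Y. (2020). A new method for employing feedback to improve coding performance. *IEEE Trans. Inform. Theory* 66.
- Zamir, G., Zurek, M., and Chen, Y. (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

## Appendix A. Background

We use the following standard facts.

- **Average reward theory** (Puterman, 1994). Every weakly communicating model satisfies Assumption 1. For a finite chain with one recurrent class and stationary law $\nu$, the equation $f+PW-W=\nu(f)$ has a solution, unique up to a constant.
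- **Strict complementarity** (Goldman and Tucker, 1956). A solvable linear program has optimal primal and dual solutions in which each non-negative primal variable is positive or has positive dual slack.
- **Azuma–Hoeffding.** A supermartingale with increments in $[-K,K]$ increases by at least $b\ge0$ over $n$ steps with probability at most $e^{-b^2/(2K^2n)}$.
- **Non-uniform Berry–Esseen** (Nagaev, 1965). For i.i.d. variables $\zeta_j$ with mean zero and variance one,
$$\Big|\mathbb P\Big(\sum_{j\le m}\zeta_j\le z\sqrt m\Big)-\Phi(z)\Big|\le \frac{C\,\mathbb E|\zeta_1|^3}{\sqrt m\,(1+|z|)^3}.$$

## Appendix B. Preliminary Results

### B.1 Structure of the Optimal Classes

Let $\mathcal V=\{V:\Delta_V\ge0\}$, and let $\mathcal K$ be the union of the optimal classes. Since $\nu_{\mathcal C}(\Delta_V)=J^*-\nu_{\mathcal C}(r)$, every $V\in\mathcal V$ has $\Delta_V=0$ on $\mathcal K$. Thus $V-V^*$ is harmonic, and hence constant, on each optimal class. In particular, $V$ has conditional variance $v$ on $\mathcal K$.

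Link two optimal classes if they share a state. A *component* is the union of a maximal connected family of optimal classes. Distinct components have disjoint state sets. The pairs of a component keep the process among its states and make these states mutually accessible.

For a component $E$, let $I_E=[\sigma_-(E),\sigma_+(E)]$, where the endpoints are the extreme values of $\sigma(\mathcal C)$ over the classes in $E$.

**Lemma 7.**

1. Some $V^\circ\in\mathcal V$ has $\Delta_{V^\circ}>0$ off $\mathcal K$.
2. There are functions $U_\pm\ge0$ such that $\pm v+PU_\pm-U_\pm\le\pm\sigma_\pm(E)^2$ on each component $E$.

If $\mathcal M$ is weakly communicating, then also:

3. Each optimal class is the only recurrent class of some $\pi\in\Pi_{\rm SD}$ for which $V^\pi$ solves (AROE).
4. If some component has $I_E=[\sigma_-,\sigma_+]$, then $d=0$.

*Proof.* Let $\mathcal N$ be the polytope of invariant distributions on state-action pairs. The support of any $\nu\in\mathcal N$ is closed, so it contains a class. Subtracting the largest possible multiple of its stationary law and repeating shows that $\nu$ is a mixture of the $\nu_{\mathcal C}$.

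The program $\max_{\nu\in\mathcal N}\nu(r)$ has value $J^*$. Its optimizers are supported on $\mathcal K$, and its dual optimizers form $\mathcal V$. Strict complementarity gives Part 1.

Every class contained in $E$ has zero gaps and is therefore optimal. Duality for the model restricted to $E$, with rewards $\pm v$, gives Part 2.

For Part 3, perturb the reward to $r+\epsilon1_{\mathcal C}$. Then $\mathcal C$ is the only optimal class, so it is the only recurrent class of a greedy policy. One policy $\pi$ is greedy along a sequence $\epsilon\downarrow0$. Its differential value function, normalized at one state, is affine in $\epsilon$. We can therefore pass to the limit in (AROE).

For Part 4, let $\mathcal C_\pm\subseteq E$ have variances $\sigma_\pm^2$. Take $\pi_+$ from Part 3 for $\mathcal C_+$. Change it on the states of $E$, using only pairs of $E$, so that it reaches $\mathcal C_-$ and stays there. The resulting policy $\pi_-$ belongs to $\Pi_-$ and uses only pairs with $\Delta_{V^{\pi_+}}=0$. Hence $V^{\pi_-}-V^{\pi_+}$ is constant. ∎

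### B.2 One-Step Estimates

Throughout the proofs, $n=T-t$ is the remaining time. Given $V$ and $x_0$, put

$$X_t=x_0+R_t-tJ^*+V(S_t)-V(S_0).$$

The *drift* of a process is its expected increment given the history through $A_t$. The drift of $X$ is $-\Delta_V(S_t,A_t)$. Let $K\ge\max(1,\sigma_+)$ bound $\operatorname{sp}(V)$ and the increments of all the processes $X$ and $Y$ below.

For a function $f(n,x)$, define

$$\mathcal L_\sigma f=-f_n+\tfrac12\sigma^2f_{xx},\qquad \mathcal Lf=\max_{\sigma\in[\sigma_-,\sigma_+]}\mathcal L_\sigma f.$$

Our test functions are $C^1$, with $f_n$ and $f_{xx}$ locally Lipschitz. Let $[f]$ be the sum of the Lipschitz constants of $f_n$ and $f_{xx}$ on the box $[n-1,n]\times[x-K,x+K]$.

In a weakly communicating model, fix $\pi_\pm$ attaining $d$. Normalize $V_\pm=V^{\pi_\pm}$ so that $|V_+-V_-|\le d/2$. For $i=\pm$, let $v_i$ be the conditional variance of $V_i$ under $\pi_i$. Choose solutions of

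$$v_i+P^{\pi_i}W_i-W_i=\sigma_i^2\qquad\text{with}\qquad W_+\le0\le W_-.$$

We use the corrected functions

$$\hat f=f+\tfrac12(f_{xx})^+U_++\tfrac12(f_{xx})^-U_-,\qquad \check f=f+\tfrac12(f_{xx})^+W_+-\tfrac12(f_{xx})^-W_-,$$

evaluated at $(n,X_t,S_t)$.

**Lemma 8.**

1. If $V\in\mathcal V$ and $(S_t,A_t)$ lies in a component $E$, the drift of $\hat f$ is at most $\max_{\sigma\in I_E}\mathcal L_\sigma f+C[f]$.
2. If $V=V_i$ and $A_t=\pi_i(S_t)$, the drift of $f+\frac12f_{xx}W_i$ is $\mathcal L_{\sigma_i}f+O([f])$.
3. If $V=V_+=V_-$ and $A_t=\pi_i(S_t)$, where $i$ is the sign of $f_{xx}$, the drift of $\check f$ is $\mathcal Lf+O([f])$.

Adding a deterministic amount $b$ to the increment of $X$ adds $bf_x+\frac12b^2f_{xx}$ to these expressions.

*Proof.* For $|\xi|\le K$, Taylor's formula gives

$$f(n-1,x+\xi)=f-f_n+f_x\xi+\tfrac12f_{xx}\xi^2+O([f]),$$

and $(f_{xx})^\pm$ changes by $O([f])$. In Part 1, the increment has mean zero and variance $v$. The drift is therefore

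$$-f_n+\tfrac12(f_{xx})^+(v+PU_+-U_+)+\tfrac12(f_{xx})^-(-v+PU_--U_-)+O([f]),$$

and Lemma 7(2) applies. Parts 2 and 3 follow from the same expansion and the equations for $W_i$. Replacing $\xi$ by $\xi+b$ gives the last statement. ∎

### B.3 The Diffusion Value and a Stopping Argument

Assume that $\sigma_->0$. Put $u(n,x)=G(-x/\sqrt n)$. Let $\varsigma(x)=\sigma_+$ for $x\le0$ and $\varsigma(x)=\sigma_-$ for $x>0$. Then

$$u_x=\frac{2}{(\sigma_++\sigma_-)\sqrt n}\,\phi\Big(\frac{x}{\varsigma(x)\sqrt n}\Big),\qquad u_n=-\frac{x}{2n}u_x,\qquad u_{xx}=-\frac{x}{\varsigma(x)^2n}u_x. \tag{2}$$

**Lemma 9.** Let $Y$ have increments bounded by $K$. Fix an integer $1\le m<T$ and a boundary $0<b(n)\le n$. Let $\tau$ be the first time at which $n=m$ or $|Y_t|>b(n)$. Put

$$u_\tau=u(T-\tau,Y_\tau),\qquad e_m=\sup_{n\ge m}e^{-b(n)^2/(2K^2n)}.$$

1. Suppose $Y$ and $Z_{t\wedge\tau}$ are supermartingales, $Z_\tau\ge0$, and $1-Z_\tau\le2(1-u_\tau)$. Then $\mathbb P(Y_T>(K+1)m)\le\mathbb EZ_0+2e_m$.
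2. Suppose $Y$ is a submartingale after $\tau$, $Z_{t\wedge\tau}$ is a submartingale, and $Z_\tau\le\min(1,2u_\tau)$. Then $\mathbb P(Y_T\ge-(K+1)m)\ge\mathbb EZ_0-2e_m$.

*Proof.* For Part 1, condition on the history at $\tau$. There are three cases.

- If $Y_\tau>b(n)$, then $u_\tau\ge1-e_m$, so $Z_\tau\ge1-2e_m$.
- If $Y_\tau<-b(n)$, Azuma–Hoeffding bounds the conditional probability by $e_m$.
- Otherwise $n=m$ and $|Y_\tau|\le m$, so the event is impossible.

In each case the conditional probability is at most $Z_\tau+2e_m$, and optional stopping gives the claim.

For Part 2, the conditional probability is at least $1-e_m$ in the first case and equals $1$ in the third. In the second case, $Z_\tau\le2u_\tau\le2e_m$. Optional stopping again concludes. ∎

## Appendix C. Proofs of the Logarithmic Bounds

### C.1 A Pair of Test Functions

Assume that $\sigma_->0$. For $\omega=\pm1$, $\alpha\ge1$ and $\beta=(1+\sigma_+^2)\alpha$, define

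$$y=x+\omega\Big(\frac{\alpha x^2}{n}+\beta\log n\Big),\qquad f(n,x)=u(n,y),\qquad p=u_x(n,y).$$

Put $\rho=x/n$ and $\varepsilon=(\rho^2+1/n)^{1/2}$.

**Lemma 10.** There is a constant $C_0$, independent of $\alpha$, such that for $\alpha|\rho|\le1/10$ and $n\ge n_0(\alpha)$,

$$\omega\mathcal Lf\le-\tfrac\alpha2\varepsilon^2p,\qquad [f]\le C_0\varepsilon^2p,\qquad |f_n|+|f_{xx}|\le C_0\varepsilon p,\qquad f_x\ge\tfrac45p.$$

*Proof.* We have $y_x=1+2\omega\alpha\rho$, $y_{xx}=2\omega\alpha/n$ and $y_n=\omega(\beta/n-\alpha\rho^2)$. The bound on $f_x=py_x$ follows. By (2),

$$\frac{f_n}p=-\frac y{2n}+y_n,\qquad \frac{f_{xx}}p=-\frac{y\,y_x^2}{\varsigma(y)^2n}+y_{xx}.$$

For large $n$, we have $2\alpha\varepsilon\le1$ and $\beta\log n\le\sqrt n$ throughout the box. Differentiation then shows that both ratios are $O(\varepsilon)$, their gradients are $O(1/n)$, and $\nabla\log p=O(\varepsilon)$. None of these constants depends on $\alpha$. This proves the two middle bounds.

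The first term of $f_{xx}/p$, multiplied by $\sigma^2$, is maximized at $\sigma=\varsigma(y)$. Hence

$$\Big|\frac{\mathcal Lf}p-\frac y{2n}(1-y_x^2)+y_n\Big|\le\frac{\sigma_+^2\alpha}n.$$

Substituting the expressions for $y$, $y_x$ and $y_n$ gives

$$\frac{\omega\mathcal Lf}p\le-\alpha\rho^2\big[2(1+\omega\alpha\rho)^2-1\big]-\frac\alpha n+\frac{3\alpha\beta|\rho|\log n}{n}.$$

The bracket is at least $0.62$. The last term is $o(\varepsilon^2)$, because $|\rho|/\sqrt n\le\varepsilon^2/2$. This proves the first bound. ∎

### C.2 Proof of Theorems 1 and 4 when $\sigma_->0$

Choose $\alpha$ so that $\frac\alpha2\varepsilon^2p$ dominates the errors $O([f])$ in Lemma 8. We work in the region $|x|\le\eta n$, $n\ge n_0$, where $\eta\le1/(20\alpha)$ is small and $n_0$ is large.

The corrections in Lemma 8 are $O(\varepsilon p)$, while $u_x(n,\cdot)\ge cp$ on $[y-1,y+1]$. We may therefore arrange that each corrected function $Z$ satisfies

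$$u(n,y-1)\le Z\le u(n,y+1) \tag{3}$$

in the region and at its exit points.

*For Theorem 1,* take $\omega=1$, $V=V^\circ$ and $Z=\hat f$. On $\mathcal K$, the drift is non-positive by Lemmas 8 and 10. Off $\mathcal K$, it is at most $p(-\frac45\Delta_{V^\circ}+C\varepsilon)$, which is negative for suitable $\eta$ and $n_0$. Moreover, $Z\ge u(n,X_t)$. Lemma 9 with $b(n)=\eta n$ and $m\ge n_0$ gives, for every policy,

$$\mathbb P(X_T>(K+1)m)\le u(T,y_0+1)+2e^{-cm},\qquad y_0=y(T,x_0). \tag{4}$$

*For Theorem 4,* we have $d=0$. Take $\omega=-1$, $V=V_+=V_-$ and $Z=\check f$. Follow the rule in Lemma 8(3) until $\tau$, and follow $\pi_+$ afterwards. Then $X$ is a martingale, $Z_{t\wedge\tau}$ is a submartingale, and $Z\le u(n,X_t)$. Hence

$$\mathbb P(X_T\ge-(K+1)m)\ge u(T,y_0-1)-2e^{-cm}. \tag{5}$$

It remains to choose $x_0$ and $m$. Write $q=q(\delta)$, so that $q^2\le2\sigma_+^2L$. Set

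$$x_0=-q\sqrt T-\omega C_1L,\qquad m=\lceil C_2L\rceil,$$

and first suppose that $T\ge C_3L$. We choose $C_1,C_2,C_3$ in this order.

If $C_3\ge C_1^2$, then $x_0^2/T\le(4\sigma_+^2+2)L$. A large $C_1$ therefore ensures

$$C_1L\ge\alpha x_0^2/T+\beta\log T+2.$$

We have $u(T,-q\sqrt T)=\delta$, and $u_x(T,\cdot)\ge e^{-CL}$ within distance one of $-q\sqrt T$. Thus the first term on the right of (4) is at most $\delta-e^{-CL}$. The first term on the right of (5) is at least $\delta+e^{-CL}$.

Choose $C_2$ so that $m\ge n_0$ and $2e^{-cm}\le e^{-CL}$. Choose $C_3$ so that also $m<T$ and $|x_0|\le\eta T$. Both theorems now follow from $|X_T-x_0-(R_T-TJ^*)|\le K$.

If $T<C_3L$, then $|R_T-TJ^*|+|q|\sqrt T\le CL$ surely, and both statements are immediate. ∎

### C.3 Proof of Theorems 1 and 4 when $\sigma_-=0$

When $\sigma_+>0$, use $u(n,x)=2\Phi(x/(\sigma_+\sqrt n))$ and $\varsigma\equiv\sigma_+$. Equations (2) and (3) remain valid, and $u(T,-q\sqrt T)=\delta$. The proof of Lemma 10 applies to $\mathcal L$ where $y\le0$, and to $\mathcal L_{\sigma_+}$ for all $y$.

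*Theorem 1.* If $\sigma_+>0$, stop also when $y\ge0$. At that time $Z\ge1$. The proof of Lemma 9 therefore still gives (4), and the rest of the argument is unchanged.

If $\sigma_+=0$, the process $X$ built from $V^\circ$ does not move on $\mathcal K$. Elsewhere it has bounded increments and uniformly negative drift. Hence $e^{\lambda X_t}$ is a supermartingale for some $\lambda>0$, and Markov's inequality gives the result.

*Theorem 4.* Under $\pi_-$, the process $R_t-tJ^*+V_-(S_t)$ is constant after the recurrent class is entered. The entrance time has a geometric tail. Thus, from any state,

$$\mathbb P\big(R_t^{\pi_-}-tJ^*\ge-Cm\text{ for all }t\big)\ge1-Ce^{-cm}. \tag{6}$$

With $m=\lceil C_2L\rceil$, this settles the case $q\sqrt T\le C_1L+3K$, which includes $\sigma_+=0$.

Otherwise $x_0<-3K$. Follow $\pi_+$, using $\omega=-1$, $V=V_+$ and the submartingale $Z=f+\frac12f_{xx}W_+$. Stop also when $X_t\ge-3K$, and follow $\pi_-$ after stopping.

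At the stopping time, $y\le X_\tau\le-1$, so $Z_\tau\le1$ by (3). At the lower boundary, $Z_\tau\le Ce^{-cm}$. In all other cases $X_\tau\ge-Cm$, and (6) applies. This gives (5) with different constants, and the same choice of parameters completes the proof. ∎

### C.4 Proof of Proposition 3

Let $\zeta$ equal $2$ with probability $1/5$ and $-1/2$ otherwise. Its first three moments are $0$, $1$ and $3/2$. Take states $\{\pm2,\pm\frac12\}$ and rewards $r(s,a)=s+2$. Action $a=\pm1$ leads to the state $a\zeta$, with a fresh copy of $\zeta$. Then $J^*=2$, $V^*(s)=s$, all gaps vanish, and $\sigma_\pm=1$.

Build $X$ from $V^*$ with $x_0=-c'\log T$, where $0<c'\le1$. Put $m=\lceil\sqrt T\rceil$. While $n>m$, choose $a$ to be the sign of $u_{xxx}(n,X_t)$. Afterwards choose $a=1$. By Taylor's formula, the drift of $u(n,X_t)$ for $n>m$ is

$$\tfrac14|u_{xxx}|+O\big(n^{-2}e^{-X_t^2/(4n)}\big).$$

Theorem 1, applied to $r$ and $-r$, shows that the distribution function of $(X_t-x_0)/\sqrt t$ is within $O(\log t/\sqrt t)$ of $\Phi$. For $m\le n\le T/2$, the variable $X_{T-n}$ therefore falls in any interval of length $\sqrt n$ with probability at most $C\sqrt{n/T}$. It falls in $[-\sqrt n/2,\sqrt n/2]$ with probability at least $c\sqrt{n/T}$. On that interval, $|u_{xxx}|\ge cn^{-3/2}$.

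The expected drift is thus at least $T^{-1/2}(c/n-Cn^{-3/2})$ for $m<n\le T/2$. For $n>T/2$ it is at least $-Cn^{-2}$. Summing,

$$\mathbb E\,u(m,X_{T-m})\ge\tfrac12+(c-c')\frac{\log T}{\sqrt T}.$$

By the non-uniform Berry–Esseen bound and the interval estimate, the left side differs from $\mathbb P(X_T\ge0)$ by $O(T^{-1/2})$. Taking $c'$ small gives $F_T(c'\log T-4)>1/2$ for large $T$. ∎

## Appendix D. Proof of Theorem 5

### D.1 Test Functions with a Switching Band

We construct the functions for arbitrary parameters $d',g'>0$. Put $w=(3d'/(2g'))^{1/3}$ and $\langle y\rangle=(1+y^2)^{1/2}$. Fix $\omega=\pm1$ and a small $\epsilon>0$. Constants in this appendix may depend on these parameters.

Choose a smooth even function $\chi$ with values in $[0,1]$ as follows.

- For $\omega=1$, it equals $1$ on $[-w+\epsilon,w-\epsilon]$ and vanishes outside $[-w,w]$.
- For $\omega=-1$, it equals $1$ on $[-w,w]$ and vanishes outside $[-w-\epsilon,w+\epsilon]$.

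Let $h$ be the odd function with $h''(y)=\frac12g'y\chi(y)$ and $h'(\pm\infty)=0$. It is non-increasing. Since $g'w^3/6=d'/4$,

$$|h|\le d'/4\quad\text{if }\omega=1,\qquad -h(w)>d'/4\quad\text{if }\omega=-1. \tag{7}$$

Next put

$$\kappa(y)=\tfrac12g'|y|\chi(y)-\omega\epsilon\langle y\rangle^{-3},\qquad \theta=\int_{\mathbb R}\kappa>0.$$

Define $\lambda$ by $\lambda(0)=0$, $\lambda'(-\infty)=-1/\sigma_+$ and $\lambda''=(\sigma_+^{-1}+\sigma_-^{-1})\kappa/\theta$. Then

$$\lambda'=\frac{\operatorname{sign}y}{\varsigma(y)}+O(\langle y\rangle^{-2}),\qquad \lambda=\frac{|y|}{\varsigma(y)}+O(1),\qquad \lambda-y\lambda'=O(1). \tag{8}$$

The function $\Upsilon(n,\ell)=n^{-1/3}\psi(\ell/\sqrt n)$ is a mixture of heat kernels, so $\Upsilon_n=\frac12\Upsilon_{\ell\ell}$. In this appendix, set

$$y=x/n^{1/3},\qquad \ell=n^{1/3}\lambda(y),\qquad p=u_x(n,x).$$

For $i\in[-1,1]$, define

$$f^i(n,x)=u(n,x)+i\,h(y)p-c_0\theta\,\Upsilon(n,\ell),\qquad c_0=\frac{2^{4/3}\sigma_+\sigma_-}{\Gamma(2/3)(\sigma_++\sigma_-)^2}.$$

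As $\epsilon\downarrow0$, we have $\theta\to g'w^2/2$, and hence $c_0\theta\to\Theta(d',g')$.

Because $h(0)=0$, the jump of $u_{xxx}$ at zero causes no jump in $f^i_{xx}$. Thus $f^i$ has the regularity required in Lemma 8. Below, $\tilde O$ hides powers of $\log n$.

**Lemma 11.** Uniformly for $|x|\le2\sqrt n\log n$, as $n\to\infty$,

$$f^i-u=\tilde O(n^{1/6})p,\quad f^i_x=(1+o(1))p,\quad |f^i_n|+|f^i_{xx}|=o(p),\quad [f^i]=\tilde O(n^{-1})p. \tag{9}$$

For $i=\pm1$ and $\sigma\in[\sigma_-,\sigma_+]$,

$$\begin{aligned}\frac{\mathcal L_\sigma f^i}{p}={}&\frac{\sigma^2}{2n^{2/3}}\Big[g'(iy)^+\chi(y)-|y|\,\big|\sigma^{-2}-\varsigma(y)^{-2}\big|-\omega\epsilon\langle y\rangle^{-3}\Big]\\&+\tilde O(n^{-5/6})\big(|\sigma-\varsigma(y)|+\langle y\rangle^{-2}\big)+\tilde O(n^{-1}).\end{aligned} \tag{10}$$

*Proof.* Differentiating under the integral gives $|\psi^{(k)}(a)|\le C_k(1+|a|)^k\phi(a)$ for $a\ge-1$. By (8),

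$$\frac{\ell}{\sqrt n}=\frac{|x|}{\varsigma(x)\sqrt n}+O(n^{-1/6}).$$

Consequently, on either side of $x=0$,

$$\partial_n^j\partial_x^ku=\tilde O(n^{1/2-j-k/2})p\quad(j+k\ge1),\qquad \partial_n^j\partial_\ell^k\Upsilon=\tilde O(n^{1/6-j-k/2})p.$$

For the derivatives of orders $(j,k)$ that enter (9), we also have

$$\partial_n^j\partial_x^k\,h(y)=O(n^{-j-k/3}),\qquad \partial_n^j\partial_x^k\,\ell=O(n^{1/3-j-k/3})\quad(j+k\ge1).$$

The product and chain rules give (9).

For (10), we treat the three terms of $f^i$ separately. By (2),

$$\mathcal L_\sigma u=-\frac{\sigma^2p}{2n^{2/3}}\,|y|\,\big|\sigma^{-2}-\varsigma(y)^{-2}\big|.$$

On the support of $h'$ we have $u_{xx}=O(n^{-2/3})p$. Hence

$$\mathcal L_\sigma(hp)=\frac{\sigma^2p}{2n^{2/3}}\,h''+\tilde O(n^{-1})p.$$

Finally, the heat equation gives

$$\mathcal L_\sigma[\Upsilon(n,\ell)]=\tfrac12\sigma^2n^{-1/3}\lambda''\Upsilon_\ell+\tfrac12(\sigma^2\lambda'^2-1)\Upsilon_{\ell\ell}-\ell_n\Upsilon_\ell.$$

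By (8), the last two terms fit within the errors in (10). Since $-\psi'(0)/\phi(0)=2^{-1/3}\Gamma(2/3)$, the choice of $c_0$ gives

$$-c_0\theta\,n^{-1/3}\lambda''\Upsilon_\ell=n^{-2/3}\kappa p\,\big(1+\tilde O(n^{-1/6})\langle y\rangle\big).$$

Now use $\kappa=O(\langle y\rangle^{-3})$ and $\kappa+ih''=g'(iy)^+\chi-\omega\epsilon\langle y\rangle^{-3}$. ∎

### D.2 Common Part of the Two Bounds

Considering $|y|\le n^{1/12}$ and $|y|>n^{1/12}$ separately shows that

$$\tilde O(n^{-5/6})\langle y\rangle^{-2}+\tilde O(n^{-1})=o\big(n^{-2/3}\langle y\rangle^{-3}+n^{-7/8}\big). \tag{11}$$

We will add $-\omega n^{-7/8}$ to each increment of the reward process and call the result $Y$. The total addition is $O(T^{1/8})$. By Lemma 8 and (9), it contributes $-\omega(1+o(1))n^{-7/8}p$ to the drift of the corrected test function $Z$.

We apply Lemma 9 with $m=\lceil T^{1/8}\rceil$ and $b(n)=\sqrt n\log n$. Then $e_m\le e^{-c\log^2T}$. In the region of Lemma 11, Mills' inequality gives $\min(u,1-u)\ge c\sqrt n\,p/\log n$. By (9),

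$$Z=u+o(\min(u,1-u)),$$

so the terminal conditions of Lemma 9 hold.

For $|z|\le\frac12\log T$, start from $x_0=-z\sqrt T+\omega CT^{1/8}$. Here $C$ is large enough to cover the added increments, the spans and the term $(K+1)m$. Since $G$ and $\Psi$ are Lipschitz,

$$Z_0=G(z)-c_0\theta\,\Psi(z)T^{-1/3}+O(T^{-3/8}). \tag{12}$$

If $\omega=1$ and $Z_{t\wedge\tau}$ is a supermartingale under every policy, then (12) is an upper bound on $F_T(z\sqrt T)$. If $\omega=-1$ and it is a submartingale under some policy, then (12) is a lower bound.

For $|z|>\frac12\log T$, Azuma–Hoeffding shows that both $F_T(z\sqrt T)$ and $G(z)$ are within $o(T^{-1/3})$ of $1\{z<0\}$. Also $\Psi(z)=o(1)$ there. It therefore remains to verify the two martingale properties, and then let $T\to\infty$ followed by $\epsilon\downarrow0$.

### D.3 Lower Bound on $F_T$

Take $\omega=-1$, $d'=d$ and $g'=g$. The policy keeps a mode $i_t=\pm1$ and follows $\pi_{i_t}$. Put

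$$Y_t=x_0+R_t-tJ^*+V_{i_t}(S_t)-V_{i_0}(S_0)+\sum_{j<t}(T-j)^{-7/8},$$

and let $Z=f^i+\frac12f^i_{xx}W_i$ with $i=i_t$.

Choose $i_0$ so that $i_0x_0\le0$. After each transition, compute $y$ with the old mode $i$, and change the mode if $iy\ge w$. Freeze the mode at $\tau$, so that $Y$ is a submartingale afterwards.

A change of mode alters $Y$ by at most $d/2$. By (7) and (9), it increases $Z$ by at least

$$p\big(2|h(w)|-d/2+o(1)\big)>0.$$

Before each transition up to $\tau$, we have $iy<w$. For $\sigma=\sigma_i$, the first two terms in the bracket of (10) then cancel. Moreover, $\sigma_i=\varsigma(y)$ when $|y|>w$, so $|\sigma_i-\varsigma(y)|=O(\langle y\rangle^{-2})$. Lemma 8(2) and (11) show that the drift is non-negative. Thus $Z_{t\wedge\tau}$ is a submartingale, and

$$F_T(z\sqrt T)\ge G(z)-\Theta(d,g)\Psi(z)T^{-1/3}-o(T^{-1/3}). \tag{13}$$

### D.4 Upper Bound on $F_T$

Suppose that $V\in\mathcal V$, $d',g'>0$ and a function $i(s)\in[-1,1]$ satisfy the following conditions.

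- **(a)** On each component $E$, the function $i$ is a constant $\pm1$, and $|\sigma^{-2}-\sigma_{-i}^{-2}|\ge g'$ for all $\sigma\in I_E$.
- **(b)** Off $\mathcal K$, $\Delta_V>\frac{d'}4|Pi-i|$.

Take $\omega=1$, $Y_t=X_t-\sum_{j<t}(T-j)^{-7/8}$ and $Z=\widehat{f^{\,i(S_t)}}$.

Off $\mathcal K$, by (9), the drift of $Z$ is

$$p\big[-\Delta_V+h(y)(Pi-i)+o(1)\big].$$

This is negative by (7) and (b).

On a component, $i$ does not change. If $iy>0$, then $\varsigma(y)=\sigma_{-i}$. By (a), the first two terms in the bracket of (10) therefore have a non-positive sum for every $\sigma\in I_E$.

For $|y|>w$, the first of these terms vanishes, and the second absorbs the error $\tilde O(n^{-5/6})|\sigma-\varsigma(y)|$. For $|y|\le w$, that error is $\tilde O(n^{-5/6})\langle y\rangle^{-2}$. Lemma 8(1) and (11) now show that the drift is non-positive. Hence

$$F_T(z\sqrt T)\le G(z)-\Theta(d',g')\Psi(z)T^{-1/3}+o(T^{-1/3}). \tag{14}$$

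### D.5 Proof of Part 1

Since $d>0$, Lemma 7(4) shows that no component contains both extreme variances. Put $i=1$ on the states of the components with $\sigma_+(E)=\sigma_+$, and $i=-1$ on all other states. Then (a) holds for some $g'>0$. With $V=V^\circ$, condition (b) holds for some $d'>0$. Combining (13) and (14) proves Part 1. ∎

### D.6 Proof of Part 2

Let $\mathcal C_\pm$ be the two optimal classes. By Lemma 7(4), they are distinct components. Lemma 7(3) provides policies $\tilde\pi_\pm\in\Pi_\pm$ with differential value functions $\tilde V_\pm\in\mathcal V$. Put

$$D=\operatorname{sp}(\tilde V_+-\tilde V_-)\ge d.$$

Since $\tilde V_-\in\mathcal V$, the difference $k=\tilde V_+-\tilde V_-$ satisfies $k\le P^{\tilde\pi_+}k$. Iterating and averaging gives $k\le\nu_{\mathcal C_+}(k)$. Thus $k$ equals its maximum on $\mathcal C_+$. By symmetry, it equals its minimum on $\mathcal C_-$.

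After adding a constant to $\tilde V_+$, we may therefore write $k=Di/2$, where $|i|\le1$ and $i=\pm1$ on $\mathcal C_\pm$. Condition (a) holds with $g'=g$.

Let $\bar V=(\tilde V_++\tilde V_-)/2$. Both $\bar V+Di/4$ and $\bar V-Di/4$ belong to $\mathcal V$, so

$$\Delta_{\bar V}\ge\tfrac D4|Pi-i|.$$

For $0<\eta<1$, the function $V=(1-\eta)\bar V+\eta V^\circ$ therefore satisfies (b) with $d'=(1-\eta)d$. Letting $\eta\downarrow0$ in (14) gives an upper bound that matches (13). ∎
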